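# Beyond Fixed Weights: Learning Low-Rank Contextual MNLs on All Slates from One Choice per User

Claude

*Autonomous unpublished manuscript*

## Abstract

In recommendation systems, the utilities of a multinomial logit model (MNL) depend on the user, typically through inner products of user and item embeddings. We ask how many choices are needed to learn such a model so that, for a fresh user, its predictions are accurate on all slates at once. Users are i.i.d., and each makes one choice from a slate selected by the learner. The true model on $n$ items lies in a known finite class $\mathcal F$ with utilities in $[0,B]$.

We prove that if the true embeddings have dimension $d$, then $(n+\log|\mathcal F|)\cdot\mathrm{poly}(d,B,\log n,1/\varepsilon)$ users suffice for root-mean-square worst-slate error $\varepsilon$, even though the embeddings are unknown. Non-adaptive learners, and learners restricted to pairs, can require $\tilde\Omega(n\log|\mathcal F|)$ users, even when $d,B=O(\log n)$. If the item embeddings are known, $O((d+\min\{n,B\})\log|\mathcal F|/\varepsilon^2)$ users suffice. This is optimal up to logarithmic factors once $d$ exceeds a constant times $\log\min\{n,B\}$. Both upper bounds rest on a structural theorem: for utilities in a given $d$-dimensional subspace, $O(d+\min\{n,B\})$ slates control the error on all slates.

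## 1 Introduction

A discrete choice model predicts which option a user will take from a *slate* $S\subseteq[n]$. The standard model is the multinomial logit (Luce, 1959; McFadden, 1974). A utility vector $u\in\mathbb R^n$ defines weights $w_i=e^{u_i}$ and an MNL $M^u$, under which $i\in S$ wins with probability
$$M^u_S(i)=\frac{w_i}{w(S)},\qquad w(S):=\sum_{j\in S}w_j .$$

**Accuracy on all slates.** A platform rarely knows at training time which slates it will later display. Chierichetti et al. (2026a,b) therefore measure error by
$$d_1(M,M'):=\max_{\varnothing\ne S\subseteq[n]}\|M_S-M'_S\|_1 .$$
Their first paper shows that learning one fixed MNL in this distance takes $\Theta(n\log n/\varepsilon^2)$ adaptive queries. Their second gives algorithms for evaluating the distance, and finds that maximum likelihood on random pairs can have large worst-slate error. It leaves contextual MNLs, whose weights depend on the user, to future work.

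Contextual models are the ones that platforms deploy, and the methods for fixed weights do not apply to them. Those methods question the same MNL many times. Here every user has a different MNL and may be seen only once.

**The contextual problem.** A *contextual MNL* is a map $f$ from contexts to utility vectors in $[0,B]^n$, where $n\ge2$ and $B\ge1$. The value $B=\infty$ means that utilities are unrestricted. We write $K:=\min\{n,B\}$.

The learner knows a finite class $\mathcal F$ containing the true model $f^*$. Users arrive with i.i.d. contexts from an unknown distribution. On seeing a context $x$, the learner picks any slate $S$ and observes one draw from $M^{f^*(x)}_S$. It finally outputs an MNL $\hat M(x)$ for every context $x$. It has *error at most $\varepsilon$* if
$$\mathbb E\big[d_1(M^{f^*(x)},\hat M(x))^2\big]\le\varepsilon^2 ,$$
where the expectation is over training and a fresh $x$. The worst slate is thus chosen separately for each user.

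A model has *rank at most $d$* if all its utility vectors lie in one subspace of dimension at most $d$. Equivalently, $f_i(x)=\langle\phi(x),v_i\rangle$ with $\phi(x),v_i\in\mathbb R^d$. Two-tower recommenders and networks with a softmax output layer have this form.

### 1.1 Contribution 1: A Few Slates Control All Slates

Given predicted choice probabilities and a $d$-dimensional subspace, we construct an MNL and $O(d+K)$ *witness slates*. Any utility vector in the subspace, with entries in $[0,B]$, that nearly matches the predictions on these slates is close to that MNL on every slate (Section 2). With known item embeddings, it follows that $O((d+K)\log|\mathcal F|/\varepsilon^2)$ users suffice (Section 3). This bound is linear in $B$, although weight ratios can reach $e^B$.

### 1.2 Contribution 2: Unknown Embeddings

When item embeddings must be learned, $\log|\mathcal F|$ is typically at least $n$. A bound of $n\log|\mathcal F|$ is then quadratic in the catalog size. Our main result replaces this product by a sum, at a cost polynomial in $d$, $B$, $\log n$ and $1/\varepsilon$ (Section 4). We also show that adaptivity, large slates, and a bound on $B$ are each necessary for such a result (Section 5).

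Related work and the full proofs are in the appendices.

**Notation.** Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and tildes hide logarithmic factors. For distributions $P,Q$, let $h(P,Q)^2:=\sum_i(\sqrt{P(i)}-\sqrt{Q(i)})^2$. Recall that $\|P-Q\|_1\le2h(P,Q)$ and $h(P,Q)^2\le\mathrm{KL}(P\|Q)$. For MNLs with weights $w$ and $w'$, the triangle inequality gives
$$\|M_S-M'_S\|_1\le\frac{2}{w(S)}\sum_{i\in S}|w_i-w'_i| . \tag{1}$$

## 2 Witness Slates

A *choice model* $P$ assigns to each slate $S$ a distribution $P_S$ with full support on $S$. No consistency between slates is required. A *design* $W$ is a list of pairs $(S,\mu)$, each a slate with a real multiplicity $\mu\ge1$. Its *mass* is the sum of the multiplicities. Define
$$L(u):=\sum_{(S,\mu)\in W}\mu\,h(M^u_S,P_S)^2 .$$

**Theorem 2.1.** *There is an algorithm that, given a choice model $P$, a subspace $V\subseteq\mathbb R^n$ of dimension at most $d$ (with $d\ge1$), and $B\in[1,\infty]$, returns a design $W$ of mass $O(d+K)$ and an MNL $\hat M$ such that, for every $u\in[0,B]^n$,*
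$$d_1(M^u,\hat M)^2=O\big(L(u)+d\cdot\mathrm{dist}_\infty(u,V)^2\big).$$
*It uses polynomially many arithmetic operations and evaluations of $P$.*

For example, let $P=M^{u'}$ for a candidate $u'\in V\cap[0,B]^n$. Applying the theorem to $u'$ shows that $\hat M=M^{u'}$. So a short list of slates, computed from the candidate and $V$, bounds its worst-slate error against every possible truth in $V\cap[0,B]^n$.

The algorithm first groups the items into $O(K)$ levels of similar weight. Then $O(d)$ pairs certify all weight ratios inside the levels.

The difficulty lies between levels. A light level cannot be ignored, since its items together may outweigh a heavy item. Chaining comparisons between adjacent levels would let errors accumulate. We instead use one level as a *ruler*, and weigh heavier items against subsets of it. We change rulers only when the measurable range of weights doubles. Old errors then decay geometrically (see Appendix B).

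## 3 Learning with Known Embeddings

Suppose that for each context $x$ the learner knows a subspace $V(x)$ of dimension at most $d$. Let $\eta(x):=\mathrm{dist}_\infty(f^*(x),V(x))$. Known item embeddings give $\eta\equiv0$.

The learner maintains a posterior over $\mathcal F$. It applies Theorem 2.1 to the posterior's predictions for the current user, and shows a random witness slate. These predictions form a mixture of MNLs, which is why Theorem 2.1 allows an arbitrary $P$. We prove (see Appendix C):

**Theorem 3.1.** *After $T$ users, this learner satisfies*
$$\mathbb E\big[d_1(M^{f^*(x)},\hat M(x))^2\big]=O\Big(\frac{(d+K)\ln|\mathcal F|}{T}+\mathbb E_x\min\{1,d\,\eta(x)^2\}\Big).$$
*In particular, if $\eta\equiv0$, then $O((d+K)\ln|\mathcal F|/\varepsilon^2)$ users suffice for error $\varepsilon$.*

Taking $V(x)=\mathbb R^n$ gives the bound $O(n\ln|\mathcal F|/\varepsilon^2)$ for every finite class, with no assumption on rank or range.

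## 4 Learning with Unknown Embeddings

**Theorem 4.1 (Main theorem).** *Let $\mathcal F$ be a finite class with utilities in $[0,B]$, where $B<\infty$, and let $f^*\in\mathcal F$ have rank at most $d$. There is a learner that, given only $\mathcal F$, $d$, $B$ and $\varepsilon\in(0,1/2]$, achieves error $\varepsilon$ using one choice from each of*
$$(n+\ln|\mathcal F|)\cdot\mathrm{poly}(d,B,\log n,1/\varepsilon)$$
*users.*

The learner cannot simply estimate the utilities and read off the embeddings. If a user's items fall into groups separated by large utility gaps, the sizes of those gaps take exponentially many choices to estimate. We instead find a larger subspace that nearly contains the true utilities, whatever the gaps are. There are three steps (see Appendix D).

**Step 1: Fit most items.** We run maximum likelihood on random pairs and, for each context, bin the items by fitted utility. For most items the fit is accurate up to an unknown offset, which depends on the context and the bin.

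**Step 2: Find out which items were fitted.** An item's errors may have different signs for different users and cancel on average. We detect them by showing the item sometimes against one competitor and sometimes against two. A suitable difference of the outcomes measures its squared error, at a cost independent of $|\mathcal F|$. We keep the better half of the items and repeat Step 1 on the rest.

**Step 3: Build a subspace.** We draw $m$ contexts and take the span of their fitted utilities and bin indicators. Low rank implies that a fresh user's utilities typically lie within about $1/m$ of this span, in every coordinate. The dimension is about $m$, so Theorem 3.1 amplifies this distance by only about $\sqrt m$. A polynomially large $m$ therefore suffices.

**Parametric families.** Consider rank-$d$ models $f_\theta$, $\theta\in[-1,1]^p$, with utilities in $[0,B]$ that are $H$-Lipschitz in $\theta$ in the sup norms, where $H\ge1$. Let $N$ be the number of users. Take $\mathcal F$ to be a grid containing a model uniformly within $\varepsilon^2/N$ of the truth. By (1), substituting that model changes the law of the experiment by $O(\varepsilon^2)$ in total variation. Since $\ln|\mathcal F|=O(p\log(HN/\varepsilon))$, it suffices to take $N=(n+p)\cdot\mathrm{poly}(d,B,1/\varepsilon,\log(npH))$.

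## 5 Lower Bounds

A learner is *non-adaptive* if its slates do not depend on earlier choices. They may still depend on the contexts and on $\mathcal F$. We prove (see Appendix E):

**Theorem 5.1.** *Let $\varepsilon\le1/17$. In each case below there are arbitrarily large classes $\mathcal F$, with utilities in $[0,B]^n$ and in a known subspace of dimension at most $d$, for which error $\varepsilon$ requires the stated number of users.*

- *(a) For any $d\le n$ and $B=1$, every learner needs $\Omega\big(d\ln|\mathcal F|/(\varepsilon^2\log(d+1))\big)$.*
- *(b) For any $3\le q<n$, with $B=4q\ln q$ and $d=O(\log q)$, every learner needs $\Omega\big(q\ln|\mathcal F|/(\varepsilon^2\log q)\big)$.*
- *(c) For $n\ge4$ and $d,B=O(\log n)$, every non-adaptive learner needs $\Omega\big(n\ln|\mathcal F|/(\varepsilon^2\log n)\big)$.*
- *(d) For $d=1$ and $B=\ln(2n)$, every learner that uses slates of size at most $k$ needs $\Omega\big(n\ln|\mathcal F|/(k\varepsilon^2)\big)$.*

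*With unknown embeddings, $\Omega(n/\varepsilon^2)$ users are needed even for rank one, $B=1$ and $|\mathcal F|=n+1$.*

Take $q=\lfloor K/(4\ln K)\rfloor$ in (b), for large $K$. Together with (a), this shows that Theorem 3.1 is optimal up to a factor $O(\log^2(d+K))$ whenever $d$ is at least a large constant times $\log K$. Parts (b), (c) and (d) show that Theorem 4.1 fails without a range bound, without adaptivity, and without large slates, respectively.

## 6 Conclusions, Limitations, and Future Work

For contextual MNLs of small rank and moderate utility range, accuracy on all slates is achievable with a number of choices nearly linear in the number of items and parameters. For fixed weights, pairs are optimal queries (Chierichetti et al., 2026a). With contexts, restricting to pairs can cost a factor of nearly $n$.

**Limitations.** We assume that the true model is in the class and that any slate may be shown. The output is an MNL for each context, but need not belong to $\mathcal F$. Our learning bounds count choices: the running time also includes maximum likelihood and posterior prediction over $\mathcal F$, which may be expensive. Finally, the polynomial in Theorem 4.1 has large degree. Reducing it is the main question left open.

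## References

A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. In *NeurIPS*, 2023.

M. Chen, Y. Chen, W. Sun, and X. Zhang. Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666, 2025.

F. Chierichetti, R. Kumar, and A. Tomkins. Learning a mixture of two multinomial logits. In *ICML*, 2018.

F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. In *ICALP*, 2026a. Full version: arXiv:2601.04423.

F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Beyond the full slate: Evaluating MNL algorithms on all slates. In *NeurIPS*, 2026b.

A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Comput.*, 2009.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

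J. Hausman and D. McFadden. Specification tests for the multinomial logit model. *Econometrica*, 1984.

E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR*, 2016.

N. Kallus and M. Udell. Revealed preference at scale: Learning personalized preferences from assortment choices. In *EC*, 2016.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

J. Lee and M. Oh. Optimal design for multinomial logit model with applications to best assortment identification. In *ICML*, 2026.

R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

D. McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, 1974.

S. Negahban, S. Oh, K. Thekumparampil, and J. Xu. Learning from comparisons and choices. *JMLR*, 2018.

M. Zhang and H. Luo. Contextual multinomial logit bandits with general value functions. arXiv:2402.08126, 2024.

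Y. Zhu, D. Foster, J. Langford, and P. Mineiro. Contextual bandits with large action spaces: Made practical. In *ICML*, 2022.

## A Related Work

The closest works are Chierichetti et al. (2026a,b). Our levels and rulers descend from the clusters and estimation-forest of the first. The second derives from that forest an upper bound on the distance between two explicit MNLs. Theorem 2.1 differs in that the truth is unknown, the predictions may be inconsistent, and the number of slates can be far below $n$. Step 1 of our main proof is a contextual counterpart of their result that random pairs suffice for almost all pairs.

The work on contextual MNLs that we know of pursues other guarantees. Kallus and Udell (2016) and Negahban et al. (2018) estimate low-rank utility matrices in average error. Zhang and Luo (2024) bound assortment regret for general classes, with a dominant outside option and polynomial dependence on $n$. Lee and Oh (2026) identify the best assortment for linear utilities, with a lower-order term that can be exponential in the range. Chen et al. (2025) obtain polynomial dependence on the range for finding a good policy from comparisons. None of these bounds a user's worst-slate error.

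Several of our tools are borrowed. Lemma B.2 is the volumetric spanner of Hazan and Karnin (2016), with the local-search argument of Bhaskara et al. (2023). The reduction to online prediction follows Foster and Rakhlin (2020), and Zhu et al. (2022) combine it with spanners for known action embeddings. The $\sqrt d$ amplification of misspecification appears in Lattimore et al. (2020). The use of Auerbach bases follows Dasgupta et al. (2009). Comparing nested slates to detect departures from an MNL goes back at least to Hausman and McFadden (1984), and Chierichetti et al. (2018) use triples to identify mixtures.

## B Omitted Proofs from Section 2

### B.1 Two Lemmas

**Lemma B.1.** *Let $Q,Q'$ be distributions with full support on $A\cup\{c\}$, where $c\notin A$. Let $\xi=Q(A)/Q(c)$ and $\xi'=Q'(A)/Q'(c)$. If $\min\{\xi,\xi'\}\le10$ and $h(Q,Q')$ is below a suitable absolute constant, then $|\sqrt\xi-\sqrt{\xi'}|=O(h(Q,Q'))$.*

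*Proof.* Write $(\sqrt{Q(c)},\sqrt{Q(A)})=(\cos\theta,\sin\theta)$, and define $\theta'$ likewise. Merging the outcomes in $A$ does not increase $h$, so $|\theta-\theta'|=O(h(Q,Q'))$. Now $\sqrt\xi=\tan\theta$, and the tangent is Lipschitz on $[0,\arctan4]$. □

**Lemma B.2.** *For a subspace $Y\subseteq\mathbb R^n$ of dimension $r$, one can find in polynomial time a list $J$ of $2r$ coordinates such that $\|z\|_\infty^2\le3\sum_{j\in J}z_j^2$ for all $z\in Y$.*

*Proof.* Write $z_i=\langle a_i,\theta\rangle$, where the $a_i$ span $\mathbb R^r$. Let $\Sigma=\sum_{j\in J}a_ja_j^\top$ and $t_i=a_i^\top\Sigma^{-1}a_i$. Start with two copies of a greedily chosen basis, so that $\det\Sigma$ is within a factor $(2r)^{O(r)}$ of its maximum. Replace one entry of $J$ as long as doing so more than doubles $\det\Sigma$.

Since $\sum_{j\in J}t_j=r$, some $j\in J$ has $t_j\le1/2$. Replacing it by $i$ multiplies the determinant by
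$$(1-t_j)(1+t_i)+(a_j^\top\Sigma^{-1}a_i)^2\ge(1+t_i)/2 .$$
At termination, therefore, $t_i\le3$ for every $i$. Cauchy–Schwarz gives $z_i^2\le t_i\,\theta^\top\Sigma\theta$. □

### B.2 The Algorithm

To *record* a slate is to add it to $W$. The multiplicity is $1$ unless stated otherwise.

**Levels.** Call two items *tied* if $P$ gives each a probability in $[1/4,3/4]$ on their pair. Take a maximal set of pairwise untied items, the *centers*. Every tournament has a Hamiltonian path, so we can order the centers $c_1,\dots,c_k$ with $P_{\{c_a,c_{a+1}\}}(c_{a+1})>3/4$.

If $k>B+1$, record the first $\lfloor B\rfloor+1$ consecutive pairs, return any MNL, and stop. Otherwise record all $k-1$ consecutive pairs.

Assign every other item $i$ to a center $c(i)$ tied with it, and each center to itself. *Level* $a$ is the set $G_a$ of items assigned to $c_a$. Let $y_i\in[-\ln3,\ln3]$ be the log-odds of $i$ against $c(i)$ under $P$, with $y_i=0$ for centers. Define
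$$z_i(v):=v_i-v_{c(i)}-y_i .$$
The vectors $z(v)$, $v\in V$, span a space of dimension at most $d+1$. Apply Lemma B.2 to it, and record $\{j,c(j)\}$ for each $j\in J$.

**Rulers.** For a non-empty subset $A$ of a level before $a$, let
$$\hat\xi(A,a):=\frac{P_{A\cup\{c_a\}}(A)}{P_{A\cup\{c_a\}}(c_a)} .$$
To *measure level $a$ against $A$* is to set $\hat w_i=e^{y_i}\hat w(A)/\hat\xi(A,a)$ for all $i\in G_a$.

Initially only level $1$ is measured, with $\hat w_i=e^{y_i}$. The first ruler is $R_1=G_1$, with $m_1=1$. While some level is unmeasured, run the following phase, for $s=1,2,\dots$

1. The *far level* $b$ is the first unmeasured level with $\hat\xi(R_s,b)<1/(2m_s)$. Record $R_s\cup\{c_b\}$ with multiplicity $m_s$. If there is no far level, set $b=k+1$. The unmeasured levels before $b$ are *near*, and $N_s$ is their union.

2. Order $R_s$ arbitrarily. For each near level $a$, let $A_a$ be the shortest prefix of $R_s$ with $\hat\xi(A_a,a)\ge1$, or all of $R_s$ if there is none. Measure $a$ against $A_a$. Record $A_a\cup\{c_a\}$ with multiplicity
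$$\mu_a:=1+m_se^{-(b-1-a)} .$$
If $|A_a|>1$, also record $A_a^-\cup\{c_a\}$, where $A_a^-$ omits the last item of $A_a$.

3. If $\hat w(N_s)\ge2m_s\hat w(R_s)$, the phase *climbs*: $R_{s+1}$ is the near level of largest total $\hat w$-weight, and $m_{s+1}$ is the number of near levels. Otherwise, if $b\le k$, the phase *jumps*: measure $b$ against $R_s$, and set $R_{s+1}=G_b$ and $m_{s+1}=1$.

Each phase measures at least one level. The output $\hat M$ has weights $\hat w$.

**Blocks.** For the analysis, we partition the levels into consecutive blocks $E_1,E_2,\dots$ The *core* of $E_1$ is $G_1$. The core of $E_{s+1}$ is $N_s$ if phase $s$ climbs, and $G_b$ if it jumps. If phase $s$ does not climb, we append $N_s$ to $E_s$.

The core of $E_s$ has $m_s$ levels, of which $R_s$ has the largest $\hat w$-weight. Hence $\sum_sm_s\le k$, and
$$\hat w(E_s)\le3m_s\hat w(R_s). \tag{2}$$
Phase $s$ records mass at most $3m_s$ plus twice its number of near levels. All phases together thus record mass at most $5k$. Since $k\le\min\{n,B+1\}$, the total mass is $O(d+K)$. The same bound holds if the algorithm stops early, because then $B<n$.

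### B.3 Proof of Theorem 2.1

Fix $u\in[0,B]^n$, with weights $w_i=e^{u_i}$. Let $\eta=\mathrm{dist}_\infty(u,V)$ and $\lambda^2=L(u)+d\eta^2$. Since $d_1\le2$, we may assume that $\lambda$ is below a small absolute constant. Every slate recorded with multiplicity $\mu$ satisfies $h(M^u_S,P_S)\le\lambda/\sqrt\mu$.

Since $e<3$, Lemma B.1 gives, for every recorded pair of consecutive centers,
$$w_{c_{a+1}}\ge e\,w_{c_a}. \tag{3}$$
As $u\in[0,B]^n$, the algorithm cannot have stopped early.

Lemma B.1 also gives $\sum_{j\in J}z_j(u)^2=O(L(u))$. Take $v\in V$ with $\|u-v\|_\infty=\eta$. Then $\|z(u)-z(v)\|_\infty\le2\eta$, so Lemma B.2 applied to $z(v)$ gives $\|z(u)\|_\infty=O(\lambda)$. That is,
$$w_i=(1\pm O(\lambda))\,e^{y_i}w_{c(i)}\qquad\text{for all }i. \tag{4}$$
In particular, each weight is within a factor $4$ of its center's weight.

Let $\xi(A,a):=w(A)/w_{c_a}$ be the true odds. Let $\sigma_s:=w(R_s)/\hat w(R_s)$, the factor that converts estimated weights to true weights on ruler $s$.

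**Claim B.3.** *For every $s$ and every $i\in E_s\cup N_s$, we have $\sigma_s\hat w_i=(1\pm O(\lambda))w_i$.*

*Proof.* For $i\in R_s$ this follows from (4). Next let $a$ be a near level of phase $s$. We show that
$$\frac1{4\mu_a}\le\xi(A_a,a)\le6. \tag{5}$$

Each item of $R_s$ weighs at most $4w_{c_a}$. If $|A_a|>1$, then $\hat\xi(A_a^-,a)<1$, so $\xi(A_a^-,a)\le2$ by Lemma B.1. This gives the upper bound.

For the lower bound, first consider the last near level, $b-1$. It has $\hat\xi(A_{b-1},b-1)\ge1/(2m_s)$ and multiplicity greater than $m_s$. Lemma B.1 gives
$$\xi(R_s,b-1)\ge\xi(A_{b-1},b-1)\ge\frac1{4m_s}.$$
Now take any near level $a$. If $\hat\xi(A_a,a)\ge1$, then $\xi(A_a,a)\ge1/2$. Otherwise $A_a=R_s$, and (3) gives $\xi(A_a,a)\ge e^{b-1-a}/(4m_s)\ge1/(4\mu_a)$. This proves (5).

By Lemma B.1, the square roots of $\hat\xi(A_a,a)$ and $\xi(A_a,a)$ differ by $O(\lambda/\sqrt{\mu_a})$. By (5), their ratio is $1\pm O(\lambda)$. Together with (4), this proves the claim on $N_s$.

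It remains to treat the core of $E_s$. If $s=1$ or phase $s-1$ jumped, the core is $R_s$. Otherwise it is $N_{s-1}$, which contains $R_s$. The bound already proved on $N_{s-1}$ then gives $\sigma_s=(1\pm O(\lambda))\sigma_{s-1}$, and the claim follows. No constant depends on $s$. □

Define $\rho_s:=m_sw(R_s)$ and $g_s:=\sigma_{s+1}/\sigma_s$. Let $\beta_s$ be the true weight of the far center in phase $s$, or $\infty$ if there is none. By (2) and Claim B.3, $w(E_s)\le4\rho_s$.

**Claim B.4.** *If phase $s$ climbs or jumps, then*
$$\max\{1,g_s\}\,\rho_s\le\tfrac23\min\{\rho_{s+1},\beta_s\},\qquad|g_s-1|\,\rho_s=O(\lambda)\min\{\rho_{s+1},\beta_s\}.$$

*Proof.* If a far level $b$ exists, write $\xi=\xi(R_s,b)$ and $\hat\xi=\hat\xi(R_s,b)$. We have $m_s\hat\xi<1/2$, and the corresponding slate has multiplicity $m_s$. Lemma B.1 gives
$$\rho_s/\beta_s=m_s\xi=m_s\hat\xi\pm O(\lambda)\le\tfrac12+O(\lambda). \tag{6}$$

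If the phase climbs, then $g_s=1\pm O(\lambda)$. Also $m_{s+1}\hat w(R_{s+1})\ge\hat w(N_s)\ge2m_s\hat w(R_s)$, which says that $\rho_{s+1}\ge2g_s\rho_s$. With (6), both bounds follow.

If the phase jumps, then $\rho_{s+1}=w(G_b)\ge\beta_s$. By (4) and the way level $b$ was measured, $g_s=(1\pm O(\lambda))\hat\xi/\xi$. Hence $g_s\rho_s/\beta_s=m_s\hat\xi\pm O(\lambda)$. Comparing with (6) gives both bounds. □

Claim B.4 implies $w(E_1\cup\dots\cup E_s)\le12\rho_s$. Let
$$D_s:=\sum_{i\in E_1\cup\dots\cup E_{s-1}}|\sigma_s\hat w_i-w_i|$$
be the total error of the earlier blocks, in the units of ruler $s$. We have $D_1=0$ and
$$\sigma_{s+1}\hat w_i-w_i=g_s(\sigma_s\hat w_i-w_i)+(g_s-1)w_i .$$
The two claims therefore give
$$D_{s+1}\le g_s\big(D_s+O(\lambda)\rho_s\big)+12|g_s-1|\rho_s\le\Big(\frac23\cdot\frac{D_s}{\rho_s}+O(\lambda)\Big)\min\{\rho_{s+1},\beta_s\}.$$
By induction, $D_s/\rho_s=O(\lambda)$ uniformly in $s$. Substituting this back gives
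$$D_{s+1}=O(\lambda)\,\beta_s. \tag{7}$$

Finally, fix a slate $S$, and let $E_t$ be the last block it meets. Set $s=t-1$ if $t>1$ and phase $t-1$ climbed, and set $s=t$ otherwise. In both cases $\sigma_s\hat w_i=(1\pm O(\lambda))w_i$ on $E_s\cup E_t$.

If $s>1$, then phase $s-1$ has a far level, and no level of $E_t$ precedes it. So $w(S)\ge\beta_{s-1}/4$. Apply (1) to the weights $w$ and $\sigma_s\hat w$, and use (7):
$$\|M^u_S-\hat M_S\|_1\le O(\lambda)+\frac{2D_s}{w(S)}=O(\lambda).\qquad\square$$

## C Omitted Proofs from Section 3

*Proof of Theorem 3.1.* Let $\pi_t$ be the posterior on $\mathcal F$ before user $t$, starting from the uniform prior. Apply Theorem 2.1 to $V(x_t)$ and the choice model
$$P^t_S:=\sum_f\pi_t(f)\,M^{f(x_t)}_S .$$
This yields a design $W_t$, its loss $L_t$, and an MNL $\hat M_t$. Show a slate $S_t$ drawn from $W_t$ in proportion to multiplicity, or any slate if $W_t$ is empty. Let $i_t$ be the winner, and write $M^t=M^{f^*(x_t)}$.

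Bayes' rule gives
$$\prod_tP^t_{S_t}(i_t)=\frac1{|\mathcal F|}\sum_f\prod_tM^{f(x_t)}_{S_t}(i_t)\ge\frac1{|\mathcal F|}\prod_tM^t_{S_t}(i_t).$$
Taking logarithms and expectations, $\sum_t\mathbb E\,\mathrm{KL}(M^t_{S_t}\|P^t_{S_t})\le\ln|\mathcal F|$. Since $h^2\le\mathrm{KL}$ and each design has mass $O(d+K)$,
$$\sum_t\mathbb E\,L_t(f^*(x_t))=O\big((d+K)\ln|\mathcal F|\big).$$
Theorem 2.1 and $d_1\le2$ give
$$d_1(M^t,\hat M_t)^2=O\big(L_t(f^*(x_t))+\min\{1,d\,\eta(x_t)^2\}\big).$$

The learner picks $t\in[T]$ uniformly. For each $x$, it outputs the MNL that this construction produces from $\pi_t$ and $x$. Since $x_t$ is independent of $\pi_t$, averaging the last display over $t$ proves the theorem. □

## D Omitted Proofs from Section 4

Let $\gamma$ be a sufficiently small constant multiple of $\varepsilon^2$. Set
$$\Lambda=\ln\frac{4n}\gamma,\qquad m=\Big\lceil\frac{d^2B^3\Lambda^3}{\gamma^2}\Big\rceil,\qquad\beta=\frac1{m^2},\qquad\tau=\frac\beta{B+1},\qquad\alpha=(\beta\tau)^2 .$$
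Write $\psi(t):=\min\{1,|t|\}$. Every step below uses fresh users.

### D.1 Measuring Squared Error with One Choice

Let $u$ and $\hat u$ be a user's true and fitted utilities, and let $e=u-\hat u$. Take distinct items $i,j,j'$ whose fitted utilities differ by less than $1$. Set $S_1=\{i,j\}$, $S_2=\{i,j,j'\}$, and $p_b=M^{\hat u}_{S_b}(i)$.

The *triple test* shows $S_b$ for a uniform $b\in\{1,2\}$, and returns
$$Z=2(-1)^b\,\frac{\mathbb 1\{i\text{ wins}\}-p_b}{p_b(1-p_b)} .$$

**Lemma D.1.** *We have $|Z|=O(1)$ and $\mathbb E Z=\Theta\big(\psi(e_i-e_j)^2\big)\pm O\big(\psi(e_j-e_{j'})\big)$.*

*Proof.* The numbers $p_b$, $1-p_b$ and $p_1-p_2$ are bounded below by a positive constant. In particular $|Z|=O(1)$.

Suppose the true odds of $i$ in $S_b$ are $z_b$ times the fitted odds. A direct calculation gives
$$\mathbb EZ=\phi_2(z_2)-\phi_1(z_1),\qquad\phi_b(z):=\frac{z-1}{1+p_b(z-1)} .$$
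Here $\ln z_1=e_i-e_j$ and $|\ln z_2-\ln z_1|\le|e_j-e_{j'}|$. The function $\phi_2$ is bounded and is Lipschitz in $\ln z$. So replacing $z_2$ by $z_1$ costs $O(\psi(e_j-e_{j'}))$. Finally,
$$\phi_2(z)-\phi_1(z)=\frac{(p_1-p_2)(z-1)^2}{(1+p_1(z-1))(1+p_2(z-1))}=\Theta\Big(\frac{(z-1)^2}{(z+1)^2}\Big)=\Theta\big(\psi(\ln z)^2\big).\qquad\square$$

### D.2 Fitting Every Item up to Offsets

**Lemma D.2.** *Using $O\big(\Lambda(\ln|\mathcal F|+\Lambda)/\alpha+n\Lambda/\beta^2\big)$ users, one can find a partition $U_1,\dots,U_R$ of $[n]$, with $R\le2\Lambda$, and models $f^1,\dots,f^R\in\mathcal F$, such that the following holds with probability $1-O(\gamma)$. There exist offsets $o_s(x,\ell)$ for which the residuals*
$$r_i(x):=f^*_i(x)-f^s_i(x)-o_s\big(x,\lfloor f^s_i(x)\rfloor\big),\qquad i\in U_s,$$
*satisfy $|r_i(x)|\le2B$ and $\mathbb E_x|r_i(x)|=O(B/m)$ for every item $i$.*

The learner never needs to know the offsets.

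*Proof.* We work in rounds. In round $s$, let $U$ be the set of items not yet assigned. We assign at least half of them to $U_s$, so there are at most $1+\log_2n\le2\Lambda$ rounds.

**Fitting.** Show each of $N=\lceil2(\ln|\mathcal F|+\Lambda)/\alpha\rceil$ users the slate $\{j,j'\}$, with $j,j'$ independent and uniform in $U$. Let $f^s$ maximize the likelihood over $\mathcal F$.

For $f\in\mathcal F$, let $H_f$ be the mean of $h(M^{f(x)}_S,M^{f^*(x)}_S)^2$ under this sampling. Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $f$ reaches that of $f^*$ with probability at most $(1-H_f/2)^N$. A union bound gives $H_{f^s}\le\alpha$, except with probability $\gamma/n$.

For a context $x$, let $e=f^*(x)-f^s(x)$. Split $U$ into at most $B+1$ *bins* according to $\lfloor f^s_j(x)\rfloor$. Within a bin, fitted utilities differ by less than $1$. So the true and fitted distributions on a pair $\{j,j'\}$ from one bin satisfy $h=\Omega(\psi(e_j-e_{j'}))$. Therefore
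$$\mathbb E_x\sum_{j,j'\text{ in the same bin}}\psi(e_j-e_{j'})^2=O(\alpha|U|^2). \tag{8}$$

Let $o_s(x,\ell)$ be the mean of $e$ over bin $\ell$, and let $G=G(x,i)$ be the bin containing $i$. If we assign $i$ to $U_s$, then
$$|r_i(x)|\le\operatorname*{avg}_{j\in G}|e_i-e_j|\le2B\operatorname*{avg}_{j\in G}\psi(e_i-e_j).$$
By Cauchy–Schwarz, it suffices that every assigned item satisfies
$$\mathbb E_x\operatorname*{avg}_{j\in G}\psi(e_i-e_j)^2=O(\beta). \tag{9}$$
If $|U|\le3/\tau$, then (8) already gives (9) for all $i\in U$, and we set $U_s=U$. Assume from now on that $|U|>3/\tau$.

**Testing.** Call a bin *thick* if it has at least $\tau|U|$ items, and *thin* otherwise. Define
$$b_i:=\mathbb E_x\Big[\mathbb 1\{G\text{ thin}\}+\mathbb 1\{G\text{ thick}\}\operatorname*{avg}_{j\in G\setminus\{i\}}\psi(e_i-e_j)^2\Big].$$
This is at least the left side of (9). Thin bins contain at most a $(B+1)\tau=\beta$ fraction of $U$. So (8) gives
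$$\operatorname*{avg}_{i\in U}b_i\le\beta+O(\alpha/\tau)=O(\beta).$$
Hence at least half of the items have $b_i=O(\beta)$.

To find such items, define a score $Z_i$ on a fresh user. If $G$ is thin, let $Z_i=1$. Otherwise run the triple test with uniformly random distinct $j,j'\in G\setminus\{i\}$.

A thick bin offers $\Omega(\tau^2|U|^2)$ such pairs. By (8) and Cauchy–Schwarz, for every $i\in U$,
$$\mathbb E\big[\mathbb 1\{G\text{ thick}\}\,\psi(e_j-e_{j'})\big]=O(\sqrt\alpha/\tau)=O(\beta).$$
Lemma D.1 now gives $\mathbb EZ_i=\Theta(b_i)\pm O(\beta)$.

By Hoeffding's inequality, $O(\Lambda/\beta^2)$ users estimate $\mathbb EZ_i$ to within $\beta$, except with probability $\gamma/n$. Let $U_s$ be the $\lceil|U|/2\rceil$ items with the smallest estimates. At least that many items have $b_i=O(\beta)$, so all the selected estimates are $O(\beta)$. Thus $b_i=O(\beta)$ for every $i\in U_s$, which gives (9).

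The sizes of $U$ over all rounds sum to at most $2n$. The bounds on the number of users and on the failure probability follow. □

### D.3 Building the Subspace

Condition on the success of Lemma D.2, and draw fresh contexts $x_1,\dots,x_m$. Let $V$ be spanned by the following vectors, over all $j\in[m]$ and $s\in[R]$:

- the vector equal to $f^s(x_j)$ on $U_s$ and to zero elsewhere;
- the indicators of the sets $\{i\in U_s:\lfloor f^s_i(x_j)\rfloor=\ell\}$, for $0\le\ell\le B$.

The learner can compute $V$. Its dimension is at most $D:=mR(\lfloor B\rfloor+2)=O(mB\Lambda)$. Whatever the offsets are,
$$f^*(x_j)-r(x_j)\in V\qquad\text{for all }j\in[m]. \tag{10}$$

**Lemma D.3.** *For a fresh context $x_0$, let $\eta=\mathrm{dist}_\infty(f^*(x_0),V)$. Then $\mathbb E\min\{1,D\eta^2\}=O(\gamma)$, where the expectation is over $x_0,\dots,x_m$.*

*Proof.* Let $Q:=\max_i\sum_{j=1}^m|r_i(x_j)|$. For fixed $i$, the variables $|r_i(x_j)|/(2B)$ are independent, lie in $[0,1]$, and have mean $O(1/m)$. The exponential of their sum therefore has expectation $O(1)$. Markov's inequality and a union bound give
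$$\Pr[Q>2B\Lambda]=O(ne^{-\Lambda})=O(\gamma).$$

Next we express $f^*(x_0)$ through the other utility vectors, with small coefficients. By the rank assumption, the space
$$Y:=\big\{(\langle a,f^*(x_j)\rangle)_{j=0}^m:a\in\mathbb R^n\big\}$$
has dimension at most $d$. Define $s_j:=\max\{|y_j|:y\in Y,\ \|y\|_1\le1\}$.

By Auerbach's lemma, $Y$ has a basis $(y^l)$ with $\|y^l\|_1=1$, in which every $y\in Y$ has coefficients of absolute value at most $\|y\|_1$. Hence $s_j\le\sum_l|y^l_j|$, and $\sum_js_j\le d$. The contexts are exchangeable, so $\mathbb Es_0\le d/m$.

Suppose $s_0\le1/2$. Then, for every $a\in\mathbb R^n$,
$$|\langle a,f^*(x_0)\rangle|\le2s_0\sum_{j=1}^m|\langle a,f^*(x_j)\rangle| .$$
The right side is the support function of the compact convex set $\{\sum_{j\ge1}c_jf^*(x_j):|c_j|\le2s_0\}$. So $f^*(x_0)$ belongs to that set. By (10), $\eta\le2s_0Q$.

Since $\min\{1,D\eta^2\}\le\min\{1,\sqrt D\,\eta\}$, we obtain
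$$\mathbb E\min\{1,D\eta^2\}\le\Pr[Q>2B\Lambda]+\Pr[s_0>\tfrac12]+4\sqrt D\,B\Lambda\,\mathbb Es_0=O\Big(\gamma+\frac{d(B\Lambda)^{3/2}}{\sqrt m}\Big).$$
This is $O(\gamma)$ by the choice of $m$. □

### D.4 Proof of Theorem 4.1

Run the procedure of Lemma D.2 and construct $V$. Then run the learner of Theorem 3.1, with $V(x)\equiv V$ and dimension bound $D$, on $T=1+\lceil(D+B)\ln|\mathcal F|/\gamma\rceil$ users.

Failure in Lemma D.2 contributes $O(\gamma)$ to the expected squared error, because $d_1\le2$. On success, both terms in Theorem 3.1 are $O(\gamma)$ in expectation, the second by Lemma D.3. The total is at most $\varepsilon^2$ by the choice of $\gamma$.

The number of users is
$$O\big((n+\ln|\mathcal F|)\,B^2m^4\Lambda^2\big)=O\big((n+\ln|\mathcal F|)\,d^8B^{14}\Lambda^{14}/\varepsilon^{16}\big).\qquad\square$$

## E Omitted Proofs from Section 5

All the lower bounds follow from one lemma.

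**Lemma E.1.** *Let $(u^j,v^j)$, $j\in[q]$, be pairs of utility vectors with $d_1(M^{u^j},M^{v^j})\ge1/4$. Suppose that every slate $S$ the learner may show satisfies*
$$\operatorname*{avg}_{j\in[q]}\|M^{u^j}_S-M^{v^j}_S\|_1\le1/H .$$
*Suppose also that all the $v^j$ are equal, or that the learner is non-adaptive. Then, for every $m\ge1$ and $\varepsilon\le1/17$, there is a class with $2^m\le|\mathcal F|\le(2q)^m$, using only these vectors and $0$, for which error $\varepsilon$ requires $\Omega(mH/\varepsilon^2)$ users.*

*Proof.* Let $p=257\varepsilon^2$. Contexts $1,\dots,m$ each have probability $p/m$. One further context takes the remaining probability and has zero utilities in every model. The class consists of all assignments of the vectors $u^j,v^j$ to contexts $1,\dots,m$. Draw the truth by choosing, independently for each of these contexts, a uniform $j$ and then a uniform member of pair $j$.

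Fix $x\in[m]$ and the utilities at the other contexts. For each $j$, couple the runs that have $u^j$ and $v^j$ at $x$. Use the same contexts and random bits, and couple each choice optimally. The runs diverge with probability at most
$$\tfrac12\sum_{t\le N}\mathbb E\big[\mathbb 1\{x_t=x\}\,\|M^{u^j}_{S_t}-M^{v^j}_{S_t}\|_1\big],$$
where $N$ is the number of users and the expectation is taken in the $v^j$ run.

Under either hypothesis, the law of $(x_t,S_t)$ in that run does not depend on $j$. So the average over $j$ is at most $Np/(2mH)$. If $N\le mH/p$, the runs therefore coincide with probability at least $1/2$.

Their common output is then at distance at least $1/8$ from one of the two models. The expected squared error at $x$ is at least $\frac12\cdot\frac12\cdot\frac1{64}$. Overall it is at least $p/256>\varepsilon^2$. □

*Proof of Theorem 5.1.* For (b) and (c) we use a code. For $q\ge3$, random sampling gives $g_1,\dots,g_q\in\{\pm1\}^\ell$, with $\ell=O(\log q)$, such that $\langle g_i,g_j\rangle\le\ell/2$ for $i\ne j$. Put
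$$\Delta_{ij}:=2\ln q\cdot\big(1-\langle g_i,g_j\rangle/\ell\big).$$
Then $\Delta_{jj}=0$, and $\Delta_{ij}\in[\ln q,4\ln q]$ for $i\ne j$. Each $\Delta_{ij}$ is affine in $g_j$, so the vectors in (b) and (c) span $O(\log q)$ dimensions. In (b)–(d) we number the items from $0$.

**(a)** Let $q=d$ and $v^j=0$, and let $u^j$ be the $j$th unit vector. Any pair containing $j$ separates the two models. By (1), the distance on $S$ is at most $4/|S|$ if $j\in S$, and it is zero otherwise. So we may take $H=d/4$.

With $d=n$ and $m=1$, the class has $n+1$ models, each of rank at most one. This proves the last sentence of the theorem.

**(b)** For $0\le i\le q$, let $v^j_i=i\ln q$ and $u^j_i=\sum_{l=1}^i\Delta_{lj}$. In each vector, give any remaining items utility $\ln q$ above that of item $q$. The pair $\{j-1,j\}$ separates the two models.

Suppose $S$ contains one of the remaining items. Then both distributions are within $O(1/q)$ of uniform on the remaining items in $S$. Otherwise, let $i$ be the largest item of $S$. For $j\ne i$, it wins with probability $1-O(1/q)$ in both models. So $H=\Omega(q)$.

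**(c)** Let $q=n-1$. Give item $i\ge1$ utility $\Delta_{ij}$ in both $u^j$ and $v^j$, and set $u^j_0=1$ and $v^j_0=0$. The pair $\{0,j\}$ separates the two models. On every other slate, the distance is $O(1/q)$ by (1), or zero. A given slate equals $\{0,j\}$ for at most one $j$. So $H=\Omega(n)$.

**(d)** Let $q=1$. Give item $0$ utility $\ln n$ in one vector and $\ln(2n)$ in the other. Give all other items utility $0$. The distance on the full slate is
$$\frac{2n(n-1)}{(3n-1)(2n-1)}\ge\frac14 .$$
On slates of size at most $k$, it is at most $2k/n$. So $H=n/(2k)$.

In each case, apply Lemma E.1 and use $m\ge\ln|\mathcal F|/\ln(2q)$. □
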